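\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\def\P#1{\mathrm{\bf P}\left\{#1\right\}}
\def\E#1{\mathrm{\bf E}\left[#1\right]}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Sharp Stability Conditions for Scalable Load Balancing\\ with Fast and Slow Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The JIQ-($d_F,d_S$) and JSQ-($d_F,d_S$) dispatching policies query $d_F$ fast and $d_S$ slow servers and choose between the two speeds using probabilities $p_F$ and $p_S$. Let $a$ and $b=1-a$ be the shares of total capacity held by the fast and slow servers. Gardner, Abdul Jaleel, Wickeham, and Doroudi showed that stability at every subcritical load requires $p_F=a$, and that $p_S\ge b$ is then enough. They left smaller values of $p_S$, and the full stability region, as an open problem.

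We study this problem for Poisson arrivals and exponential service times, with no independence assumption. We show that, when $p_F=a$, the weaker condition $p_S\ge b(1-a/d_S)$ is enough. This threshold is exact under JIQ-($d_F,d_S$) for every number of servers, and under JSQ-($d_F,d_S$) as the number of servers grows. For arbitrary parameters and any finite number of servers, we give a stability criterion in terms of saturated systems. It is necessary and sufficient, except that a zero-drift case in one of three parameter regimes is left undecided. For large systems, and apart from boundary cases, the criterion reduces to explicit polynomial inequalities.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A dispatcher in a large server farm can afford to inspect only a few servers per job. When the servers differ in speed, this restriction can cost capacity: a policy may overload one kind of server while the other kind has time to spare. The first thing to know about a policy for such a system is therefore the set of loads at which it is stable.

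Gardner, Abdul Jaleel, Wickeham, and Doroudi~\cite{gardner} introduced two policy families for systems with two server speeds, JIQ-($d_F,d_S$) and JSQ-($d_F,d_S$). A job that finds no idle server among $d_F$ queried fast servers may be diverted to one of $d_S$ queried slow servers. It is diverted with probability $p_S$ if one of these is idle, and with probability $1-p_F$ otherwise. Write $\lambda$ for the load, and $a$ and $b$ for the fast and slow shares of the capacity. Theorem~1 of~\cite{gardner} says that some choice of $(p_F,p_S)$ is stable for all $\lambda<1$. Theorem~2 of~\cite{gardner} says that such a choice must have $p_F=a$, and that $p_F=a$, $p_S\ge b$ works. The authors raise the possibility that smaller $p_S$ also works, and pose the full stability region as an open problem.

Their sufficient condition keeps the arrival rate of every busy server below its service rate in every state. Without that bound, stability depends on time averages, and so on the correlations between servers. Moreover, when $p_F+p_S<1$ the system is not monotone, since making a slow server idle sends \emph{more} jobs to the fast servers. With $p_F=a$, this is precisely the open range $p_S<b$.

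Our key observation is that a shorter fast queue always receives jobs at least as quickly as a longer one. The fast servers can therefore be overloaded only all together, and when they are, the slow servers form a monotone system of their own. We use this to obtain three results, all for exponential service times and $p_S>0$.

First, for every finite number of servers we characterize stability through systems in which some servers have infinite backlogs (Theorem~\ref{thm:region}). If $\lambda(1-p_F)\le b$ or $p_F+p_S\ge1$, a single inequality is necessary and sufficient. In the remaining regime a proper subset of the slow servers can be overloaded. Stability is then decided by the sign of the largest of finitely many drifts, provided that this number is not zero.

Second, we find the region in closed form when the number of servers is large, apart from boundary cases (Theorem~\ref{thm:large}). The proof does not assume asymptotic independence.

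Third, we show that both policies are stable for all $\lambda<1$ whenever
\[
p_F=a\qquad\text{and}\qquad p_S\ge b\left(1-\frac{a}{d_S}\right)
\]
(Theorem~\ref{thm:maximal}). Under JIQ-($d_F,d_S$) this condition is also necessary at every system size. Under JSQ-($d_F,d_S$) it is necessary if the policy is to be stable for all $\lambda<1$ in arbitrarily large systems. For $d_S=1$ it replaces the bound $b$ of~\cite{gardner} by $b^2$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets out the model. Section~\ref{sec:analysis} contains the three theorems and their proofs. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}
\label{sec:related}

The closest results are the two theorems of~\cite{gardner} described above. The same authors later treated any number of server speeds and general querying rules~\cite{jaleel}. Their stability conditions there determine whether a family of policies \emph{contains} a stable member, whereas we ask whether a given member is stable. We know of no earlier work that goes beyond~\cite{gardner} on the latter question for these two families.

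Stability is well understood for policies that send each job to the shortest queue in a random set~\cite{foss,bramson}. For servers of different speeds, Hurtado-Lange and Maguluri~\cite{hurtado} determine when power-of-$d$ choices is throughput optimal. Luo and Zubeldia~\cite{luo} study policies that act on the ordering of scaled queue lengths, and show that their stability need not be monotone in the load. We find the same phenomenon here. The policies of~\cite{gardner} lie outside these classes, because the choice between speeds depends on idleness rather than on an ordering.

The idea of deciding stability from the drifts of saturated queues is classical~\cite{fmm}. Borst, Jonckheere, and Leskel\"a~\cite{borst} use it to find the stability region, up to its boundary, of parallel queues with coupled service rates. They assume constant arrival rates, and service rates that are monotone and have uniform limits at infinity. In our model the arrival rates are coupled, monotonicity fails when $p_F+p_S<1$, and shortest-queue routing has no such limits.

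We borrow several techniques. Lemma~\ref{lem:coupling} uses the coupling of~\cite[Lemma~1]{borst}. Lemma~\ref{lem:fluid} combines the fluid criterion for stability~\cite{dai,robert} with the averaging method of Hunt and Kurtz~\cite{hunt}. The drift equations in Lemma~\ref{lem:pool} are single-pool versions of those in~\cite{gardner}, which follow~\cite{mitzenmacher}. Lemma~\ref{lem:large} uses Siegmund duality~\cite{siegmund} and a theorem of Kesten~\cite{kesten}. Lemma~\ref{lem:corner} is a discrete counterpart of the boundary property of reflecting Brownian motion due to Reiman and Williams~\cite{reiman}; we prove it directly.

\section{Model}
\label{sec:model}

We use the model of~\cite{gardner}. There is a pool $F$ of $k_F=q_Fk$ fast servers and a pool $S$ of $k_S=q_Sk$ slow servers, where $q_F+q_S=1$. Each server has its own queue. Service times are independent and exponential, with rate $\mu_F$ or $\mu_S$ according to the pool. Arrivals are Poisson with rate $\lambda k$. We write
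\[
a=\mu_Fq_F,\qquad b=\mu_Sq_S,\qquad \bar p=1-p_F,
\]
and choose the time unit so that $a+b=1$. The query sizes satisfy $1\le d_F\le k_F$ and $1\le d_S\le k_S$.

\begin{definition}[\cite{gardner}]
For each job the dispatcher independently draws a uniformly random $d_F$-subset of $F$ and $d_S$-subset of $S$, and takes one \emph{nominee} from each. If a subset contains idle servers, its nominee is uniform among them. Otherwise the nominee is uniform over the whole subset under \textbf{JIQ-($d_F,d_S$)}, and uniform over its shortest queues under \textbf{JSQ-($d_F,d_S$)}.

An idle fast nominee always receives the job. If the fast nominee is busy, the slow nominee receives the job with probability $p_S$ when it is idle, and with probability $\bar p$ when it is busy. All other jobs go to the fast nominee.
\end{definition}

Statements that do not name a policy apply to both. The queue lengths $Z=(X,Y)$ of the fast and slow servers, counting jobs in service, form a Markov chain with bounded rates. We denote its generator by $\G$ and its states by $z=(x,y)$. We write $|\cdot|$ and $\|\cdot\|$ for the $\ell^1$ and Euclidean norms.

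The system is \emph{stable} if $Z$ has a stationary distribution, and \emph{unstable} otherwise. The empty state can be reached from every state, so stability means that this state is positive recurrent, and the stationary distribution is then unique. We assume throughout that $0<\lambda<1$ and $p_S>0$. (If $\lambda\ge1$ the system is unstable. If $p_S=0$ an initially empty system never uses a slow server, and the proof of Lemma~\ref{lem:basic}(a) shows that it is stable for $\lambda<a$; it is unstable otherwise.)

Let $\nu_i$ be the probability that server $i$ is nominated. It depends only on the queues in the pool of $i$, and sums to $1$ over each pool. It has two further properties:
\begin{enumerate}[label=(N\arabic*)]
\item $\nu_i$ is nondecreasing in $z_j$ for each $j\ne i$.
\item If $i$ and $j$ are in the same pool and $z_i\le z_j$, then $\nu_i\ge\nu_j$.
\end{enumerate}
Property (N1) holds separately for each queried subset. Property (N2) follows by pairing each subset with its image under the exchange of $i$ and $j$.

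Let $u_F(x)$ and $u_S(y)$ be the probabilities that all queried servers of the respective pool are busy, and let $h(y)=(1-p_S)(1-u_S(y))+p_Fu_S(y)$. The arrival rate at server $i$ is
\begin{equation}
\label{eq:rates}
\gamma_i(z)=\lambda k\,\nu_i\cdot
\begin{cases}
1, & i\in F \text{ idle},\\
h(y), & i\in F\text{ busy},\\
p_S\,u_F(x), & i\in S\text{ idle},\\
\bar p\,u_F(x), & i\in S\text{ busy}.
\end{cases}
\end{equation}

\section{Analysis}
\label{sec:analysis}

We first relate stability to the drifts of servers with infinite backlogs. We then derive the criterion for finite $k$, its limit as $k\to\infty$, and the threshold for maximal stability.

\subsection{Saturated Systems}

We allow queue lengths to equal $\infty$. A server with an infinite queue is \emph{saturated}: its queue stays infinite, and it ties with the other saturated servers. Properties (N1) and (N2) and formula (\ref{eq:rates}) remain valid.

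For $J\subseteq F\cup S$, the \emph{$J$-system} is the chain in which exactly the servers in $J$ are saturated. We call $J$ \emph{stable} if this chain has a stationary distribution $\pi_J$. As before, $\pi_J$ is unique and gives positive mass to the state in which all unsaturated servers are idle.

If $f$ is a nonnegative Lipschitz function of the finite queues, then $\pi_J(\G f)=0$, by truncation of $f$ and bounded convergence. Taking $f=(z_i-\ell)^+$ for a server $i\notin J$ with service rate $\mu_i$ gives, under $\pi_J$,
\begin{equation}
\label{eq:balance}
\E{\gamma_i(Z)\ind{Z_i\ge \ell}}=\mu_i\,\P{Z_i>\ell},\qquad \ell\ge0.
\end{equation}
If $J$ is stable and meets the pool $A\in\{F,S\}$, we define the \emph{drift}
\[
\delta_A(J)=\pi_J(\gamma_i)-\mu_A,\qquad i\in J\cap A.
\]
By (N2), it does not depend on the choice of $i$.

Let $Y^*$ denote the slow queues when all fast servers are saturated, so that $u_F=1$. Let $X^*$ denote the fast queues when all slow servers are saturated, so that $h=p_F$. Each is a Markov chain on one pool of identical servers.

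\begin{lemma}
\label{lem:coupling}
Let $(X,Y)$ be any $J$-system. Each of the following coordinatewise inequalities, if true at time $0$, holds at all times under a suitable coupling.
\begin{enumerate}[label=(\alph*)]
\item $Y\le Y^*$. Here $Y^*$ may also use a larger value of $p_S$.
\item $X\le X^*$ if $p_F+p_S\ge1$, and $X\ge X^*$ if $p_F+p_S\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever a server has the same queue length in both chains, give it common departures, and common arrivals at the smaller of its two arrival rates. This preserves the order provided that the smaller rate belongs to the lower chain. That follows from (\ref{eq:rates}) and (N1), because $u_F\le1$ and $h-p_F=(1-p_F-p_S)(1-u_S)$.
\end{proof}

In particular, $X^*$ and $Y^*$ are monotone in their initial states. When started empty they increase stochastically in time, so we can define the \emph{saturated utilizations}
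\[
\rho_F^*=\lim_{t\to\infty}\P{X_i^*(t)>0},\qquad \rho_S^*=\lim_{t\to\infty}\P{Y_i^*(t)>0}.
\]

\begin{lemma}
\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item If $\lambda\bar p<b$, then $F$ is stable and $k_F\delta_F(F)=k(\lambda-a-b\rho_S^*)$. If $\lambda p_F<a$, then $S$ is stable and $k_S\delta_S(S)=k(\lambda-b-a\rho_F^*)$.
\item If $J$ is stable and contains some but not all fast servers, then $\delta_F(J)<0$. When $p_F+p_S\ge1$, the same holds for the slow servers and $\delta_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (N2) and Chebyshev's sum inequality, $\sum_iy_i\nu_i\le|y|/k_S$. In the $F$-system we therefore have
\[
\G\|y\|^2\le 2|y|\,(\lambda\bar p-b)/q_S+C
\]
for a constant $C$, and Foster's criterion applies. By (\ref{eq:balance}), the slow pool receives jobs at mean rate $kb\rho_S^*$. The other jobs go to the fast pool, whose capacity is $ka$. The second statement is proved in the same way.

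(b) Take $i\in F\setminus J$ and $j\in F\cap J$. By (N2) and $h\le1$, we have $\gamma_j\le\gamma_i$ in every state. Hence $\pi_J(\gamma_j)\le\pi_J(\gamma_i)=\mu_F\,\pi_J(z_i>0)<\mu_F$. For slow servers the same comparison holds when $\bar p\le p_S$.
\end{proof}

The next two lemmas turn the signs of the drifts into stability and instability.

\begin{lemma}
\label{lem:fluid}
Let $(A,B)$ be $(F,S)$ or $(S,F)$. Suppose that $\delta_A(J)<0$ for every stable $J$ that meets $A$, and that $\delta_B(J)<0$ for every nonempty stable $J\subseteq B$. Then the system is stable.
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ so that all these drifts are at most $-\epsilon$, and put $T=1/\epsilon+(1+\lambda k/\epsilon)/\epsilon$. By the fluid criterion~\cite{dai,robert}, it suffices to show that $\E{|Z(nT)|}/n\to0$ along every sequence of initial states with $|Z(0)|=n\to\infty$.

Give $E=\{0,1,\dots,\infty\}^k$ its compact product topology. Call a function on $E$ \emph{local} if, for some $L$, it depends only on the truncated queue lengths $\min(z_i,L)$. Local functions are continuous. If $f$ is local then so is $\G f$, because the arrival rate at a queue shorter than $L$ depends only on the lengths truncated at $L$.

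For a pool $P$, let $g_P(z)=\sum_{i\in P}(\gamma_i-\mu_P\ind{z_i>0})$. For $L\ge1$, let $g_P^L(z)$ be the average of $\gamma_i-\mu_P$ over the $i\in P$ with $z_i\ge L$, or $0$ if there are none. Both functions are local. For stable $J$ meeting $P$,
\begin{equation}
\label{eq:averages}
\pi_J(g_P)=|J\cap P|\,\delta_P(J),\qquad \lim_{L\to\infty}\pi_J(g_P^L)=\delta_P(J),
\end{equation}
while $\pi_J(g_P)=0$ if $J$ misses $P$. Among the busy servers of a pool, $\gamma_i$ is nonincreasing in $z_i$. Applying Chebyshev's sum inequality to the servers with $z_i\ge L$ gives, at finite states,
\begin{equation}
\label{eq:quadratic}
\G\tfrac12\|z_P\|^2\le\sum_{i\in P}z_i(\gamma_i-\mu_P)+C\le |z_P|\,g_P^L(z)+C_L.
\end{equation}

Consider the path $Z(nt)/n$ on $[0,T]$, together with the occupation measure of $(t,Z(nt))$ on $[0,T]\times E$. These pairs are tight, because the rates are bounded and $E$ is compact. Any subsequential limit consists of a Lipschitz path $\zeta$ with $|\zeta(0)|=1$ and a measure $dt\,\sigma_t(dz)$. Almost surely, the following hold for almost every $t$.
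\begin{enumerate}[label=(\roman*)]
\item \emph{$\sigma_t$ is a mixture of the distributions $\pi_J$.} For local $f$, Dynkin's martingale divided by $n$ has variance $O(1/n)$, so $\sigma_t(\G f)=0$. The set $E$ is countable, and the indicator of each state is a bounded pointwise limit of local functions. Thus $\sigma_t$ solves the balance equations on $E$, and its restriction to the states of each $J$-system is zero or a multiple of $\pi_J$.
\item \emph{If $\zeta_i(t)>0$, only sets $J$ containing $i$ occur in the mixture.} Indeed, $Z_i(ns)\to\infty$ uniformly for $s$ near $t$.
\item \emph{For each pool $P$ and each $L$, $\frac{d}{dt}|\zeta_P|=\sigma_t(g_P)$ and $\frac{d}{dt}\frac12\|\zeta_P\|^2\le|\zeta_P|\,\sigma_t(g_P^L)$.} This follows from $\G|z_P|=g_P$ and (\ref{eq:quadratic}), since the martingales of $|Z_P|/n$ and $\|Z_P\|^2/n^2$ have variance $O(1/n)$.
\end{enumerate}

Let $L\to\infty$ in (iii). By (i), (ii) and (\ref{eq:averages}), $\frac{d}{dt}\|\zeta_A\|\le-\epsilon$ for almost every $t$ with $\zeta_A(t)\neq0$. Hence $\zeta_A=0$ on $[1/\epsilon,T]$, and $\sigma_t(g_A)=0$ almost everywhere on this interval. Every $J$ that meets $A$ contributes negatively to $\sigma_t(g_A)$, and the others contribute zero. So only sets $J\subseteq B$ occur after time $1/\epsilon$. From then on the same argument gives $\frac{d}{dt}\|\zeta_B\|\le-\epsilon$ while $\zeta_B\ne0$. Since $|\zeta_B(1/\epsilon)|\le1+\lambda k/\epsilon$, we get $\zeta(T)=0$.

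Finally, $|Z(nT)|$ is at most $n$ plus a Poisson variable of mean $\lambda knT$. So $|Z(nT)|/n$ is uniformly integrable, and its mean tends to $0$.
\end{proof}

\begin{lemma}
\label{lem:escape}
Let $J$ be stable, let $K=J\cap S$ be nonempty, and suppose that $\delta_S(J)>0$. Start the $(J\setminus K)$-system with all its finite queues empty. With positive probability, every queue in $K$ tends to infinity. Moreover, $\rho_S^*=1$ whenever $\lambda\bar p>b$.
\end{lemma}

\begin{proof}
Run the $J$-system with its finite queues initially empty, and attach an integer counter $W_i$, initially $0$, to each $i\in K$. Each counter decreases by one at rate $\mu_S$, with no lower barrier. Each job sent to $K$ increases one counter. Under JIQ-($d_F,d_S$) this is the counter of the nominee. Under JSQ-($d_F,d_S$) the slow query of such a job lies inside $K$, and we increase the smallest queried counter, breaking ties uniformly.

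Let $\overline W$ be the average of the counters. By the ergodic theorem and (\ref{eq:balance}), almost surely $\overline W(t)/t\to\delta_S(J)$ and every finite queue is $o(t)$. Smaller counters receive jobs at least as quickly as larger ones. By Chebyshev's sum inequality, $V=\sum_{i\in K}(W_i-\overline W)^2$ therefore has drift bounded above, so $\E{V(t)}=O(t)$. Markov's inequality and the Borel--Cantelli lemma give $V(n^2)/n^4\to0$ almost surely. There are $o(n^2)$ jumps between times $n^2$ and $(n+1)^2$, so $W_i(t)/t\to\delta_S(J)>0$ for each $i\in K$.

For large $N$, then, there is positive probability that all the numbers $N+W_i(t)$ remain forever positive and larger than every finite slow queue. Until this first fails, the construction is a copy of the $(J\setminus K)$-system started with $N$ jobs at each server of $K$. That state is reachable from the empty one. Indeed, $\delta_S(J)>0$ forces $\bar p>0$, so arrivals can occupy all fast servers and then repeatedly lengthen a shortest slow queue, after which departures can remove the excess. This proves the first claim.

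If $\lambda\bar p>b$, apply it with $J=F\cup S$, for which $\delta_S(J)=(\lambda\bar p-b)/q_S$. All queues of $Y^*$ tend to infinity with positive probability from the empty state, and by Lemma~\ref{lem:coupling} with at least that probability from every state. By L\'evy's zero--one law the probability is $1$.
\end{proof}

\subsection{Stability}

If $\lambda\bar p>b$, then $\lambda p_F<1-b=a$, so $S$ is stable. In this case we define
\[
\Delta=\max\{\delta_S(J):\ \emptyset\ne J\subseteq S,\ J\text{ stable}\}.
\]
Only the size of $J$ matters, so this is a maximum of at most $k_S$ numbers.

\begin{theorem}
\label{thm:region}
Let $0<\lambda<1$ and $p_S>0$. Under both policies, for every number of servers and all query sizes, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda(1-p_F)\le b$, the system is stable if and only if $\lambda<a+b\rho_S^*$.
\item If $\lambda(1-p_F)>b$ and $p_F+p_S\ge1$, the system is stable if and only if $\lambda<b+a\rho_F^*$.
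\item If $\lambda(1-p_F)>b$ and $p_F+p_S<1$, the system is stable if $\Delta<0$ and unstable if $\Delta>0$. In particular, it is unstable if $\lambda>b+a\rho_F^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove necessity. In a stable system, the stationary utilizations $\rho_F$ and $\rho_S$ are less than $1$, and $\lambda=a\rho_F+b\rho_S$ by (\ref{eq:balance}). Lemma~\ref{lem:coupling}(a), applied from the empty state, gives $\rho_S\le\rho_S^*$. Hence $\lambda<a+b\rho_S^*$. If $p_F+p_S\ge1$, Lemma~\ref{lem:coupling}(b) likewise gives $\lambda<b+a\rho_F^*$. If $\Delta>0$, the empty state is transient by Lemma~\ref{lem:escape}. The last assertion of (c) follows from $\Delta\ge\delta_S(S)$ and Lemma~\ref{lem:basic}(a).

We next prove sufficiency when $\lambda\bar p<b$, using Lemma~\ref{lem:fluid} with $(A,B)=(S,F)$. By (N2), a saturated slow server $i$ has $\nu_i\le1/k_S$, and so
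\begin{equation}
\label{eq:slowbound}
\gamma_i(z)\le \mu_S\,\frac{\lambda\bar p}{b}\,u_F(x).
\end{equation}
Thus $\delta_S(J)<0$ for every stable $J$ that meets $S$. For nonempty stable $J\subseteq F$, we have $\delta_F(J)<0$ by Lemma~\ref{lem:basic} and the hypothesis $\lambda<a+b\rho_S^*$.

It remains to prove sufficiency when $\lambda\bar p\ge b$. Now we take $(A,B)=(F,S)$. We have $\lambda<a+b\rho_S^*$: this is the hypothesis in (a), and in (b) and (c) Lemma~\ref{lem:escape} gives $\rho_S^*=1$.

Let $J$ be stable and meet $F$. If $F\not\subseteq J$, then $\delta_F(J)<0$ by Lemma~\ref{lem:basic}(b). If $F\subseteq J$, the slow pool receives jobs at total rate
\[
R(y)=\lambda k\,\bigl(p_S+(\bar p-p_S)\,u_S(y)\bigr),
\]
and we claim that $\pi_J(R)\ge kb\rho_S^*$. If $p_S\ge\bar p$, this is clear from $R\ge\lambda k\bar p\ge kb$. If $p_S<\bar p$, then $R$ is nondecreasing. Lemma~\ref{lem:coupling} then gives $\pi_J(R)\ge\E{R(Y^*(t))}$ for all $t$, where $Y^*$ starts empty. From the empty state, cumulative arrivals are at least cumulative departures. Averaging over time proves the claim. Consequently,
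\[
k_F\delta_F(J)=\lambda k-\pi_J(R)-ka\le k(\lambda-a-b\rho_S^*)<0.
\]

Finally, let $J\subseteq S$ be nonempty and stable. If $\lambda\bar p=b$, then $\delta_S(J)<0$ by (\ref{eq:slowbound}), because $\pi_J(u_F)<1$. In case (b), $\delta_S(J)<0$ by Lemma~\ref{lem:basic}. In case (c), it is the hypothesis $\Delta<0$.
\end{proof}

Section~\ref{sec:symmetry} shows that the simple inequality of (b) is not sufficient in case (c).

\subsection{Convergence in $k$}

We now let $k\to\infty$ through values for which $q_Fk$ is an integer, with all other parameters fixed. Define
\[
G_F(s)=\frac{\lambda}{a}\left(1-s^{d_F}+p_Fs^{d_F}\right)-s,\qquad
G_S(s)=\frac{\lambda}{b}\left(p_S(1-s^{d_S})+\bar p\,s^{d_S}\right)-s.
\]

\begin{lemma}
\label{lem:pool}
If $\lambda\bar p<b$, then $G_S$ has a unique zero $\xi_S$ in $[0,1]$. It lies in $(0,1)$, and $G_S$ is positive to its left and negative to its right. Moreover, $\rho_S^*\to\xi_S$ as $k\to\infty$. If $\lambda p_F<a$, the same statements hold for $G_F$, its zero $\xi_F$, and $\rho_F^*$.
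\end{lemma}

\begin{proof}
Both functions have the form $G(s)=\alpha(1-s^d)+\beta s^d-s$, with $\alpha>0$ and $0\le\beta<1$. Such a function is convex or decreasing, and $G(0)>0>G(1)$. This gives the zero $\xi$ and the signs.

The pool has a stationary distribution by Lemma~\ref{lem:basic}(a). Let $s_\ell$ be the fraction of its servers that hold at least $\ell$ jobs. With time measured in mean service times, $s_\ell$ has drift $H_\ell(s)+O(1/k)$, where $H_1(s)=\alpha(1-s_1^d)-(s_1-s_2)$ and, for $\ell\ge2$,
\[
H_\ell(s)=-(s_\ell-s_{\ell+1})+
\begin{cases}
\beta s_1^{d-1}(s_{\ell-1}-s_\ell) & \text{under JIQ-($d_F,d_S$)},\\
\beta(s_{\ell-1}^d-s_\ell^d) & \text{under JSQ-($d_F,d_S$)}.
\end{cases}
\]
Let $s$ now denote a subsequential limit in distribution of the stationary sequence $(s_\ell)_{\ell\ge1}$. Stationarity and Taylor's formula give $\E{\phi'(s_\ell)H_\ell(s)}=0$ for every $C^2$ function $\phi$. Equating the total arrival and departure rates gives $\E{G(s_1)}=0$.

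Let $m_\ell$ be the essential infimum of $s_\ell$. The sequence $m=(m_\ell)$ is nonincreasing, with a limit $m_\infty$. On the event $\{s_\ell<m_\ell+\eta\}$, which has positive probability, the bounds $s_j\ge m_j$ give $H_\ell(s)\ge H_\ell(m)-C\eta$. Taking $\phi'(t)=((m_\ell+\eta-t)^+)^2$ and letting $\eta\to0$, we obtain $H_\ell(m)\le0$.

Summing over $\ell$ yields $G(m_1)+m_\infty(1-\beta w^{d-1})\le0$, where $w$ is $m_1$ or $m_\infty$ according to the policy. Hence $G(m_1)\le0$, so $s_1\ge m_1\ge\xi$ almost surely. Since $\E{G(s_1)}=0$, it follows that $s_1=\xi$ almost surely.
\end{proof}

The next lemma shows that, in large systems, proper subsets of the slow servers cause no further instability. We use the following theorem of Kesten~\cite{kesten}: if $\Sigma_n$ are the partial sums of a stationary sequence of real random variables, then $\liminf_n\Sigma_n/n>0$ almost surely on the event $\{\Sigma_n\to+\infty\}$.

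\begin{lemma}
\label{lem:large}
If $\lambda\bar p>b$, $p_F+p_S<1$ and $\lambda<b+a\xi_F$, then $\Delta<0$ for all large $k$.
\end{lemma}

\begin{proof}
Suppose that for infinitely many $k$ there is a nonempty stable $J\subseteq S$ with $\delta_S(J)\ge0$. Run this $J$-system in stationarity for $t\in\mathbb R$. Let $r(t)$ be the arrival rate at one saturated server, so that $\E{r}\ge\mu_S$. Let $v_\ell(t)$ be the fraction of the slow servers that hold fewer than $\ell$ jobs, with $v_0=0$. Put $c_1=p_S/\bar p\in(0,1)$ and $c_\ell=1$ for $\ell\ge2$. By (N2), a slow server with $\ell-1$ jobs has arrival rate at least $c_\ell r$. Every slow server has arrival rate at most $\lambda d_S/q_S$.

\emph{Step 1: two stationary inequalities.} By Lemma~\ref{lem:coupling}(b), the fast servers have utilization at least $\rho_F^*$. So the slow pool receives jobs at mean rate at most $k(\lambda-a\rho_F^*)$. By (\ref{eq:balance}) and $\E{r}\ge\mu_S$, this rate is at least $kb(1-\E{v_1})$. Lemma~\ref{lem:pool} now gives
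\begin{equation}
\label{eq:idle}
\liminf_k\E{v_1}\ge(b+a\xi_F-\lambda)/b>0.
\end{equation}
For $i\in S\setminus J$ and $\ell\ge1$, (\ref{eq:balance}) gives $\E{(r-\mu_S)\ind{Y_i\ge\ell}}\le0$. Subtracting this from $\E{r-\mu_S}\ge0$ and summing over $i$, we obtain
\begin{equation}
\label{eq:weighted}
\E{(r-\mu_S)\,v_\ell}\ge0.
\end{equation}

\emph{Step 2: passing to the limit.} Each $v_\ell$, and the fraction of busy fast servers, has bounded drift and a martingale part with variance $O(1/k)$ per unit time. Up to $O(1/k)$, the rate $r$ is a fixed polynomial in that fraction, $v_1$ and $|J|/k_S$. Along a subsequence, therefore, $(r,v_1,v_2,\dots)$ converges in distribution to a bounded stationary process with Lipschitz paths. We use the same letters for the limit. It satisfies $\E{v_1}>0$ by (\ref{eq:idle}), it satisfies (\ref{eq:weighted}), and for almost every $t$,
\begin{equation}
\label{eq:diffineq}
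v_\ell'\le c_\ell\, r\,(v_{\ell-1}-v_\ell)+\mu_S(v_{\ell+1}-v_\ell),\qquad |v_\ell'|\le C(v_{\ell+1}-v_{\ell-1}),
\end{equation}
with $C$ independent of $\ell$. By the second bound and bounded convergence, $v_\infty=\lim_\ell v_\ell$ is constant in time. Let $\bar r=\lim_{T\to\infty}T^{-1}\int_{-T}^0r(t)\,dt$, which exists by the ergodic theorem. Letting $\ell\to\infty$ in (\ref{eq:weighted}) and averaging over time gives
\begin{equation}
\label{eq:contradiction}
\E{(\bar r-\mu_S)\,v_\infty}\ge0,\qquad \E{v_\infty}>0.
\end{equation}

\emph{Step 3: a dual walk.} We show that $v_\infty=0$ almost surely on $\{\bar r\ge\mu_S\}$, which contradicts (\ref{eq:contradiction}). By Kesten's theorem, almost surely on this event $\int_0^n(\mu_S-r(-\tau))\,d\tau$ is bounded above along some sequence of integers $n\to\infty$. Fix such a path of $(r,v)$.

Let $W$ be a walk on the integers, started at $0$, that at time $\tau\ge0$ steps up at rate $\mu_S$ and down at rate $r(-\tau)$. Along the sequence above, $W(n)$ is a difference of independent Poisson variables, with mean bounded above and variance at least $\mu_Sn$. By the central limit theorem, $\P{\inf W<-N}\ge1/2$ for every $N$. Kolmogorov's zero--one law then gives $\inf W=-\infty$ almost surely.

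Let $D$ start at $\ell\ge1$ and copy the steps of $W$, with two exceptions: a down step from $1$ is taken with probability $c_1$ and is otherwise ignored, and $0$ is absorbing. To avoid absorption, $D$ would have to ignore infinitely many steps without ever taking one from $1$ to $0$. So $D$ is absorbed almost surely. By (\ref{eq:diffineq}), $\E{v_{D(\tau)}(-\tau)}$ is nondecreasing in $\tau$, where the expectation is over $D$ only. Hence $v_\ell(0)\le\P{D(\tau)\ne0}\to0$. This holds for every $\ell$, so $v_\infty=0$.
\end{proof}

\begin{theorem}
\label{thm:large}
Let $0<\lambda<1$, $p_S>0$ and $\lambda(1-p_F)\ne b$. Define
\[
\Psi=
\begin{cases}
\displaystyle \lambda\left[1-p_S-(1-p_F-p_S)\left(\frac{(\lambda-a)^+}{b}\right)^{d_S}\right]-a, & \lambda(1-p_F)<b,\\[3ex]
\displaystyle \lambda(1-p_F)\left(\frac{\lambda-b}{a}\right)^{d_F}-b, & \lambda(1-p_F)>b.
\end{cases}
\]
Under both policies, the system is stable for all sufficiently large $k$ if $\Psi<0$, and unstable for all sufficiently large $k$ if $\Psi>0$.
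\end{theorem}

\begin{proof}
Suppose that $\lambda\bar p<b$. If $\lambda<a$, then $\Psi<0$, and the system is stable by Theorem~\ref{thm:region}(a). If $\lambda\ge a$, then $\Psi=-b\,G_S((\lambda-a)/b)$. By Lemma~\ref{lem:pool}, $\Psi$ has the sign of $\lambda-a-b\xi_S=\lim_k(\lambda-a-b\rho_S^*)$, and Theorem~\ref{thm:region}(a) again applies.

Suppose that $\lambda\bar p>b$. Then $\Psi=-a\,G_F((\lambda-b)/a)$, which has the sign of $\lambda-b-a\xi_F=\lim_k(\lambda-b-a\rho_F^*)$. The result follows from parts (b) and (c) of Theorem~\ref{thm:region}, together with Lemma~\ref{lem:large}.
\end{proof}

\subsection{Maximal Stability}

We return to a fixed number of servers and ask which parameters are stable at every $\lambda<1$. Suppose for now that $p_F=a$, so that $\lambda\bar p=\lambda b<b$. Write
\[
m=k_S,\qquad d=d_S,\qquad c=p_S/b,\qquad \epsilon=1-\lambda.
\]
Measure time in units of $1/\mu_S$. In the chain $Y^*$, server $i$ then has service rate $1$, and arrival rate $\lambda m\nu_i$ when busy and $c\lambda m\nu_i$ when idle. In this subsection $Y=(Y_1,\dots,Y_m)$ has the stationary distribution of $Y^*$, which is exchangeable. Put
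\[
I=\P{Y_1=0}=1-\rho_S^*,\qquad U=\E{1-u_S(Y)}=\P{\min(Y_1,\dots,Y_d)=0}.
\]
Equating total arrival and departure rates, and rewriting Theorem~\ref{thm:region}(a), we have
\begin{equation}
\label{eq:key}
I=\epsilon+\lambda(1-c)\,U,\qquad\text{and the system is stable if and only if }\ bI<\epsilon.
\end{equation}
The union bound gives $U\le dI$. The next lemma shows that under JIQ-($d_F,d_S$) this bound is asymptotically tight in the range we need.

\begin{lemma}
\label{lem:corner}
Consider JIQ-($d_F,d_S$) with $p_F=a$, $d\ge2$ and fixed $c\in(1-1/d,1)$. Along any sequence $\epsilon\to0$ for which $I=O(\epsilon)$, we have $\P{Y_1=Y_2=0}=o(\epsilon)$.
\end{lemma}

\begin{proof}
We first bound the stationary mass near $Y_1=Y_2=0$. The function $f(y)=(1+y_1^2+y_2^2)^{1/2}$ is $1$-Lipschitz and at least $1$, so it at most doubles over a unit step. Since $\partial_1^2f=(1+y_2^2)/f^3$ and $\partial_2^2f=(1+y_1^2)/f^3$, its second differences in the two coordinates sum to at least $1/(8f)$. When no server is idle, every server has arrival rate $1-\epsilon$, so $\G f\ge1/(8f)-2\epsilon$. The other states have probability at most $mI=O(\epsilon)$, and $\G f$ is bounded. From $\E{\G f(Y)}=0$ and $f\le1+y_1+y_2$, we get
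\begin{equation}
\label{eq:harmonic}
\E{\frac1{1+Y_1+Y_2}}=O(\epsilon).
\end{equation}

Let $N_j=Y_1+\dots+Y_j$. We prove that $\P{N_j=0}=o(\epsilon)$ by downward induction on $j=m,\dots,2$. Fix $j$ and an integer $R\ge1$. Let $B$ be the event that $N_j\le R$ and some server $i>j$ is idle. We claim that $\P{B}=o(\epsilon)$. For $j=m$, the event is empty. For $j<m$, from any state in $B$ there is a probability bounded away from zero that, in one time unit, no job arrives and the first $j$ servers empty. Stationarity and exchangeability then give $\P{B}\le C_R\,\P{N_{j+1}=0}=o(\epsilon)$.

Consider a state with $n$ idle servers, all among the first $j$. Since $1-u_S\le dn/m$, the total queue length has drift
\[
\lambda m\bigl(1-(1-c)(1-u_S)\bigr)-(m-n)\ \ge\ \kappa n-\epsilon m,\qquad \kappa=1-(1-c)d>0.
\]
Each of the other $m-j$ servers is busy and has arrival rate at most $\lambda$, so its drift is negative. The drift of $N_j$ is therefore also at least $\kappa n-\epsilon m$.

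Let $\phi(t)=((R-t)^+)^2$. For integers $t$ we have $\phi(t\pm1)-\phi(t)\le\mp2(R-t)^++\ind{t\le R}$. The total jump rate is at most $2m$. Hence $\E{\G\phi(N_j)}=0$ implies
\[
2R\kappa\,\P{N_j=0}\le(2m+2R\epsilon m)\,\P{N_j\le R}+o(\epsilon),
\]
where the last term accounts for $B$.

Suppose that $\P{N_j=0}\ge\eta\epsilon$ along a subsequence, for some $\eta>0$. Along it, $\liminf\P{N_j\le R}/\epsilon\ge\kappa\eta R/m$ for every $R$. By Fatou's lemma,
\[
\liminf\frac1\epsilon\,\E{\frac1{1+N_j}}=\liminf\sum_{R\ge0}\frac{\P{N_j\le R}}{\epsilon\,(R+1)(R+2)}\ge\frac{\kappa\eta}{m}\sum_{R\ge1}\frac{R}{(R+1)(R+2)}=\infty.
\]
Since $N_j\ge Y_1+Y_2$, this contradicts (\ref{eq:harmonic}).
\end{proof}

\begin{theorem}
\label{thm:maximal}
Let $p_S>0$, and put
\[
p_S^{\min}=\mu_Sq_S\left(1-\frac{\mu_Fq_F}{d_S}\right).
\]
\begin{enumerate}[label=(\alph*)]
\item If $p_F=\mu_Fq_F$ and $p_S\ge p_S^{\min}$, both policies are stable for every $\lambda<1$ and every $k$.
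\item If $p_F\ne\mu_Fq_F$, both policies are unstable for all $\lambda$ close enough to $1$ and every $k$.
\item Suppose that $p_F=\mu_Fq_F$ and $p_S<p_S^{\min}$. For every $k$, JIQ-($d_F,d_S$) is unstable for all $\lambda$ close enough to $1$. For every $\lambda<1$ close enough to $1$, JSQ-($d_F,d_S$) is unstable for all sufficiently large $k$.
\end{enumerate}
In particular, for every $k$, JIQ-($d_F,d_S$) is stable at all loads $\lambda<1$ if and only if $p_F=\mu_Fq_F$ and $p_S\ge p_S^{\min}$.
\end{theorem}

\begin{proof}
(a) The hypothesis says that $(1-c)d\le a$. By (\ref{eq:key}) and $0\le U\le dI$, we have $I\le\epsilon+\lambda aI$. Since $I>0$, this gives $bI<\epsilon$.

(b) This part is due to~\cite{gardner}; we include a short proof. In a stable system, $a(1-\rho_F)+b(1-\rho_S)=\epsilon$. So a job queries some idle server with probability $O(\epsilon)$, uniformly in $k$. The fraction of jobs sent to fast servers is therefore $p_F+O(\epsilon)$. It also equals $a\rho_F/\lambda=a+O(\epsilon)$. For small $\epsilon$ these are incompatible.

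(c) Fix $k$, and suppose that JIQ-($d_F,d_S$) is stable along a sequence $\epsilon\to0$, so that $bI<\epsilon$. By Lemma~\ref{lem:coupling}(a), raising $p_S$ does not increase $I$. We may therefore assume that $1-1/d<c<1-a/d$. Then (\ref{eq:key}) gives $\epsilon\le I<\epsilon/b$. If $d=1$, then $U=I$. If $d\ge2$, Bonferroni's inequality and Lemma~\ref{lem:corner} give
\[
U\ge dI-\binom d2\,\P{Y_1=Y_2=0}=(d-o(1))\,I.
\]
In both cases, (\ref{eq:key}) yields $I\ge bI+\lambda(1-c)(d-o(1))I$. Dividing by $I$ and taking the limit gives $(1-c)d\le a$, a contradiction.

For JSQ-($d_F,d_S$) we use Theorem~\ref{thm:large}. Since $(\lambda-a)/b=1-\epsilon/b$, we have $\Psi=((1-c)d-a)\,\epsilon+O(\epsilon^2)$. This is positive for all small $\epsilon>0$.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}

Both examples below hold under either policy and can be checked by hand.

\subsection{Sensitivity to $\lambda$}

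When $d_S=1$ and $\lambda\bar p<b$, the queues of $Y^*$ are independent birth--death chains, and
\[
\rho_S^*=\frac{\lambda p_S}{b-\lambda\bar p+\lambda p_S}.
\]
Theorem~\ref{thm:region}(a) is then explicit for every $k$ and $d_F$. Take $a=b=1/2$, $p_F=1/4$ and $p_S=1/100$.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\lambda$ & $\rho_S^*$ & $a+b\rho_S^*$ & System\\ \hline
0.50 & 0.038 & 0.519 & stable\\
0.60 & 0.107 & 0.554 & unstable\\
0.66 & 0.569 & 0.784 & stable\\ \hline
\end{tabular}
\end{center}

The set of stable loads is thus not an interval. A slow server rarely starts a busy period. At the highest of the three loads, however, its busy periods are long enough to relieve the fast servers.

\subsection{Overload of a Single Slow Server}
\label{sec:symmetry}

Take $k_F=1$, $k_S=2$, $d_F=d_S=1$, $p_F=0$ and $p_S=10^{-3}$. Rescale time so that the total arrival rate is $1$, and let the service rates be $1$ and $0.3$. In normalized terms, $\lambda=a=5/8$ and $b=3/8$, which is case (c) of Theorem~\ref{thm:region}. With both slow servers saturated, the fast server accepts jobs only when idle, so $\rho_F^*=1/2$. Hence $\lambda<b+a\rho_F^*=11/16$.

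Now saturate only one slow server. Let $x$ be the fast queue and $y$ the other slow queue. The fast server has arrival rate $1$ if $x=0$, and $\frac12(1-p_S)\ind{y=0}$ if $x>0$. The unsaturated slow server has arrival rate $\frac12p_S\ind{x>0}$ if $y=0$, and $\frac12\ind{x>0}$ if $y>0$.

The function $y+\frac14x\ind{y>0}$ has drift at most $-\frac1{20}$ when $y>0$, and at most $\frac12p_S(1+x/4)$ when $y=0$. The function $x^2$ has drift at most $\frac32-x$. Therefore
\[
\G\left(y+\tfrac14x\ind{y>0}+p_Sx^2\right)\le2p_S-\tfrac78p_Sx-\tfrac1{20}\ind{y>0}.
\]
By Foster's criterion this saturated system is stable, and in stationarity $\P{y>0}\le40p_S=0.04$. Writing $\rho=\P{x>0}$, we obtain from (\ref{eq:balance})
\[
\rho\ge1-\rho+\tfrac12(1-p_S)(\rho-0.04),
\]
so $\rho>0.65$. The saturated server receives jobs at mean rate $\rho/2>0.3$. Thus $\Delta>0$ and the system is unstable, even though the two slow servers both have negative drift when both are backlogged.

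\section{Conclusion}
\label{sec:conclusion}

For exponential service times, we have reduced the stability of JIQ-($d_F,d_S$) and JSQ-($d_F,d_S$) to the behavior of saturated systems, and we have evaluated the resulting criterion explicitly for large $k$. For a designer who wants stability at every subcritical load and every system size, the rule is the same under both policies: take $p_F=\mu_Fq_F$ and $p_S\ge\mu_Sq_S(1-\mu_Fq_F/d_S)$. This threshold does not depend on $d_F$, and it rises with $d_S$. When $p_S<1-p_F$, finding an idle slow server makes a job more likely to join a fast queue, and a larger slow query finds one more often.

Several questions remain. Theorem~\ref{thm:region}(c) does not decide the case $\Delta=0$, and Theorem~\ref{thm:large} omits the cases $\Psi=0$ and $\lambda(1-p_F)=b$. Under JSQ-($d_F,d_S$) with fixed $k$ and $d_S\ge2$, the threshold for maximal stability is determined by (\ref{eq:key}), but we have no closed form for it. Finally, our couplings rely on memoryless service, so general service times will need a different argument.

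\begin{thebibliography}{99}

\bibitem{jaleel}
J.~Abdul~Jaleel, S.~Doroudi, K.~Gardner, and A.~Wickeham.
\newblock A general ``power-of-$d$'' dispatching framework for heterogeneous systems.
\newblock arXiv:2112.05823, 2021.

\bibitem{borst}
S.~Borst, M.~Jonckheere, and L.~Leskel\"a.
\newblock Stability of parallel queueing systems with coupled service rates.
\newblock {\em Discrete Event Dynamic Systems}, 18:447--472, 2008.

\bibitem{bramson}
M.~Bramson.
\newblock Stability of join the shortest queue networks.
\newblock {\em Annals of Applied Probability}, 21(4):1568--1625, 2011.

\bibitem{dai}
J.~G. Dai.
\newblock On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models.
\newblock {\em Annals of Applied Probability}, 5(1):49--77, 1995.

\bibitem{fmm}
G.~Fayolle, V.~A. Malyshev, and M.~V. Menshikov.
\newblock {\em Topics in the Constructive Theory of Countable Markov Chains}.
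\newblock Cambridge University Press, 1995.

\bibitem{foss}
S.~Foss and N.~Chernova.
\newblock On the stability of a partially accessible multi-station queue with state-dependent routing.
\newblock {\em Queueing Systems}, 29:55--73, 1998.

\bibitem{gardner}
K.~Gardner, J.~Abdul~Jaleel, A.~Wickeham, and S.~Doroudi.
\newblock Scalable load balancing in the presence of heterogeneous servers.
\newblock arXiv:2006.13987, 2020.

\bibitem{hunt}
P.~J. Hunt and T.~G. Kurtz.
\newblock Large loss networks.
\newblock {\em Stochastic Processes and their Applications}, 53(2):363--378, 1994.

\bibitem{hurtado}
D.~Hurtado-Lange and S.~T. Maguluri.
\newblock Throughput and delay optimality of power-of-$d$ choices in inhomogeneous load balancing systems.
\newblock arXiv:2004.00538, 2020.

\bibitem{kesten}
H.~Kesten.
\newblock Sums of stationary sequences cannot grow slower than linearly.
\newblock {\em Proceedings of the American Mathematical Society}, 49:205--211, 1975.

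\bibitem{luo}
Y.~Luo and M.~Zubeldia.
\newblock Load balancing policies in heterogeneous systems: Non-monotone stability and heavy-traffic optimality.
\newblock arXiv:2510.14284, 2025.

\bibitem{mitzenmacher}
M.~Mitzenmacher.
\newblock The power of two choices in randomized load balancing.
\newblock {\em IEEE Transactions on Parallel and Distributed Systems}, 12(10):1094--1104, 2001.

\bibitem{reiman}
M.~I. Reiman and R.~J. Williams.
\newblock A boundary property of semimartingale reflecting Brownian motions.
\newblock {\em Probability Theory and Related Fields}, 77:87--97, 1988.

\bibitem{robert}
P.~Robert.
\newblock {\em Stochastic Networks and Queues}, Chapter~9.
\newblock Springer, 2003.

\bibitem{siegmund}
D.~Siegmund.
\newblock The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes.
\newblock {\em Annals of Probability}, 4(6):914--924, 1976.

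\end{thebibliography}

\end{document}
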